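\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\sT}{\mathsf T}
\newcommand{\sS}{\mathsf S}
\newcommand{\sQ}{\mathsf Q}

\title{Relaxation law and dynamical transition\\ in the convergent phase of the exclusive queueing process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exclusive queueing process (EQP) is a TASEP of varying length. Its dynamics under parallel update was solved in \cite{AS} for hopping probability $p=1$, and the case $p<1$ was left open. For arrival, service and hopping probabilities $\alpha,\beta,p\in(0,1)$ in the convergent phase, we determine how an initially empty queue approaches its stationary state. Off an explicit line $\beta=\beta_d(\alpha,p)$, the deviations of the mean particle number and the mean length from their limits lie between constant multiples of $\lambda^t t^{-\gamma}$, with exact expressions for $\lambda$ and $\gamma$. On the line we obtain $\lambda$ only. The line is a dynamical transition inside the maximal-current subphase. Below it $\gamma=3/2$. Above it $\lambda$ is independent of $\beta$, and $\gamma=1+\pi/\theta$ varies continuously over $(4,\infty)$. For all rational parameters in the latter region $\gamma$ is irrational, and the generating functions, which are algebraic for $p=1$, satisfy no linear differential equation with polynomial coefficients.
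\end{abstract}

\section{Introduction}

Customers in a real queue occupy space and need time to close gaps. The exclusive queueing process (EQP) of \cite{A,Y} takes this into account. Customers move as particles of the totally asymmetric simple exclusion process (TASEP), are served at one end, and join directly behind the last particle at the other. For parallel update the stationary state is a matrix product for every hopping probability $p$ \cite{AY}.

Much less is known about the dynamics. Arita and Schadschneider \cite{AS} described it by a phenomenological domain wall theory, and computed the generating functions of the mean particle number $\langle N_t\rangle$ and the mean length $\langle L_t\rangle$ for $p=1$. They asked for an extension of these exact results to $p<1$. They later found the full time-dependent state for $p=1$ \cite{AS2}, and studied the divergent phase and the critical line for $p<1$ by hydrodynamic arguments and simulations \cite{AS3,AS4}. We know of no exact result or conjecture for the relaxation to the stationary state when $p<1$.

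Here we find the relaxation rate in the whole convergent phase, and the power-law correction everywhere except on one line. On one side of this line the behavior is that of a single domain wall, as for $p=1$. On the other side the exponent is that of Brownian motion in a planar wedge, whose angle depends on $\alpha$ and $p$. It follows that the algebraic solution of \cite{AS} has no algebraic, or even D-finite, extension to $p<1$. The closest known phenomenon is the transition in the spectral gap of the open TASEP of fixed length, derived by de Gier and Essler from the Bethe ansatz \cite{dGE}. No Bethe ansatz is known for the EQP.

The proof uses random walks that hit the particle configuration. This device is due to Matetski, Quastel and Remenik \cite{MQR}. Its relation to the backward equation was shown in \cite{NQR}, and the walk adapted to parallel update appears in \cite{MR}. We show that a weighted count of such hits is an eigenfunction of the EQP up to two boundary terms of known sign, and that this is enough to carry estimates for the heat equation over to the queue. Perturbed harmonic functions are a standard tool for walks in cones \cite{MPW}, and the exponent $1+\pi/\theta$ for such walks is due to Denisov and Wachtel \cite{DW}. The link between busy periods and relaxation is classical for ordered chains \cite{LMT}. The step from an irrational exponent to non-D-finiteness follows Bostan, Raschel and Salvy \cite{BRS}.

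Section~\ref{model} fixes the notation. Section~\ref{result} states the results and interprets them in terms of domain walls. The basic identity is derived in Sec.~\ref{eigen}, and the asymptotic behaviors in Sec.~\ref{asym}. Section~\ref{concl} lists what remains open. Two appendices contain a calculation for the heat equation and the arithmetic arguments.

\section{Model}\label{model}

Throughout, $0<\alpha,\beta,p<1$ and $q=1-p$. Sites are numbered $1,2,\dots$ starting from the server. A state is either the empty queue $\emptyset$ or a list of occupied sites $x=(x_1<\dots<x_N)$, whose length is $L=x_N$. The state with a single particle at site 1 is denoted by $1$.

From $\emptyset$ the system moves to $1$ with probability $\alpha$. From $x\ne\emptyset$, a time step has two stages.
\begin{itemize}
\item \emph{Arrival.} With probability $\alpha$, $x$ is replaced by $x^+=(x_1,\dots,x_N,L+1)$.
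\item \emph{Motion.} Simultaneously and independently, each particle at a site $j\ge2$ with $j-1$ empty hops there with probability $p$, and a particle at site 1 leaves with probability $\beta$.
\end{itemize}
A new particle is blocked during the second stage, so this is the parallel update of \cite{AS}. The length changes by at most one per step. Any two nonempty states communicate without a visit to $\emptyset$: serve all particles but one, build a packed queue of the desired length, and let the front particles advance or leave while the last one waits.

We write $X_t$ for the process, $\cP$ for its transition operator, and $\bbP_x,\bbE_x$ when $X_0=x$. Let $\tau$ be the hitting time of $\emptyset$. Under $\bbP_1$ it is the busy period. The law $P_t$ and the averages $\langle N_t\rangle,\langle L_t\rangle$ refer to $X_0=\emptyset$.

With $\beta_c=1-\sqrt q$, the convergent phase is
\begin{equation}\label{conv}
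\alpha<\alpha_c=\begin{cases}\beta(p-\beta)/(p-\beta^2)&(\beta\le\beta_c,\ \text{high density}),\\
(1-\sqrt q)/2&(\beta>\beta_c,\ \text{maximal current}).\end{cases}
\end{equation}
There the chain has a stationary law $P$ with finite means $\langle N\rangle$ and $\langle L\rangle$ \cite{AY}. We do not need its explicit form.

\section{Relaxation law and domain wall picture}\label{result}

Assume \eqref{conv}, and define $\beta_d\in(0,p)$ by
\begin{equation}\label{bd}
\frac{(1-\beta_d)(p-\beta_d)^3}{pq^2\beta_d}=\frac{\alpha}{1-\alpha}.
\end{equation}
On $(0,p)$ the left side decreases from $\infty$ to $0$, and it equals $(1-\sqrt q)/(1+\sqrt q)$ at $\beta_c$. Since $\alpha<\alpha_c\le(1-\sqrt q)/2$, we have $\beta_c<\beta_d<p$. Put $\beta_*=\min(\beta,\beta_d)$ and
\begin{gather}
D_+=\frac{\alpha p(1-\beta_*)}{p-\beta_*},\qquad D_-=(1-\alpha)\beta_*,\qquad
\lambda=1-\bigl(\sqrt{D_-}-\sqrt{D_+}\bigr)^2,\label{lam}\\
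\rho_d=\frac{\beta_d(1-\beta_d)}{p-\beta_d^2},\qquad \theta=\arccos\frac1{2\rho_d}.\label{theta}
\end{gather}
We shall see that $D_+<D_-$ and $\frac12<\rho_d<1$, so that $0<\lambda<1$ and $0<\theta<\pi/3$. We write $a_t\asymp b_t$ if $a_t/b_t$ lies between two positive constants for all large $t$.

\begin{theorem}\label{main}
Let $0<\alpha,\beta,p<1$ and $\alpha<\alpha_c$. Let $\Delta_t$ be any of
\[
\langle N\rangle-\langle N_t\rangle,\quad \langle L\rangle-\langle L_t\rangle,\quad
P_t(\emptyset)-P(\emptyset),\quad \|P_t-P\|_{\rm TV},\quad \bbP_1(\tau=t).
\]
If $\beta\ne\beta_d$, then
\begin{equation}\label{law}
\Delta_t\asymp\lambda^t\,t^{-\gamma},\qquad
\gamma=\begin{cases}3/2&(\beta<\beta_d),\\ 1+\pi/\theta&(\beta>\beta_d).\end{cases}
\end{equation}
If $\beta=\beta_d$, then $\Delta_t^{1/t}\to\lambda$.
\end{theorem}

A power series is \emph{D-finite} if it solves a nontrivial linear differential equation with polynomial coefficients. Every algebraic series is D-finite.

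\begin{corollary}\label{cor}
Let $p\in(0,1)$ be rational and $\alpha,\beta\in(0,1)$. None of the series
\[
\sum_t\langle N_t\rangle z^t,\qquad \sum_t\langle L_t\rangle z^t,\qquad \sum_tP_t(\emptyset)z^t
\]
is D-finite in either of the following cases.
\begin{itemize}
\item[(a)] $\alpha,\beta$ are rational, $\alpha<\alpha_c$ and $\beta>\beta_d$. In this case $\gamma$ is irrational.
\item[(b)] $\alpha,\beta$ are algebraically independent over $\mathbb Q$, in any phase.
\end{itemize}
\end{corollary}

The two convergent-phase points simulated in \cite{AS} lie on opposite sides of the new line. They have $(\alpha,p)=(0.2,0.84)$, so $\beta_d\approx0.631$. For $\beta=0.4$ we get $\lambda\approx0.9924$ and $\gamma=3/2$. For $\beta=0.8$ we get $\lambda\approx0.9725$ and $\gamma\approx10.8$. For any fixed $\beta\ge p$, the exponent takes all values in $(4,\infty)$ as $\alpha$ runs through $(0,\alpha_c)$.

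The following picture, in the spirit of \cite{KSKS}, is heuristic and is not used in the proofs. Late relaxation is governed by rare long busy periods. For $\beta<\beta_d$ the server limits the flow during such a period, and the only slow variable is the end of the queue. It behaves as a walker with step probabilities $D_\pm$. The drift $D_+-D_-=\alpha(p-\beta^2)/(p-\beta)-\beta$ is the high-density wall velocity of \cite{AS}, and at $p=1$ the point $z=1/\lambda$ is the branch point of the generating functions found there.

For $\beta>\beta_d$ it is cheaper to hold up the flow inside the queue. A second wall then separates density $\rho_d$ behind it from density $1-\rho_d$ ahead of it. Such antishocks are familiar from exclusion processes conditioned on a low current \cite{BS,Laz}. The position $b$ of this wall and the number $n$ of particles behind it diffuse in a quadrant. After decorrelation the quadrant is a wedge of angle $\theta$.

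\section{Eigenfunctions up to boundary terms}\label{eigen}

\subsection{The one-step identity}

Define
\[
T(y)=q+py,\qquad Q(y)=\frac{yT(y)}{1-y}=qy+y^2+y^3+\cdots=:\sum_{j\ge1}Q_jy^j .
\]
For $0<y<1$, the \emph{$y$-walk} $S_i$ starts at $0$ and has independent steps $j\ge1$ with probabilities $Q_jy^j/Q(y)$. In the \emph{modified} $y$-walk the first step has probabilities $(1-y)y^{j-1}$ instead. For $0<\zeta<\eta<1$ put
\begin{equation}\label{par}
\kappa=\frac\eta\zeta,\qquad \mu=\frac{Q(\eta)}{Q(\zeta)},\qquad w(b,n)=\kappa^b\mu^n,\qquad
\Lambda=(1-\alpha+\alpha\mu)\frac{T(\zeta)}{T(\eta)}.
\end{equation}
Note that $\mu>\kappa>1$.

Given $x\ne\emptyset$, let $n(b)$ be the number of particles at sites greater than $b$. For an empty site $b<L$ put $k=N-n(b)$, and let $\Pi_b$ be the probability that the $\zeta$-walk satisfies $b-S_i\ge x_{k+1-i}$ for $1\le i\le k$. We set $F(\emptyset)=0$ and
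\begin{equation}\label{F}
F(x)=\frac{\kappa}{\kappa-1}\,w(0,N)+\sum_{\substack{1\le b<L\\ b\ \rm empty}}w(b,n(b))\,\Pi_b .
\end{equation}
An arrival raises every $n(b)$ by one and creates no empty site. Hence
\begin{equation}\label{arr}
F(x^+)=\mu F(x).
\end{equation}

Two further probabilities belong to the tail and to the server. Let $\Pi^{\rm t}(x)$ be the probability that the modified $\zeta$-walk satisfies $L-1-S_i\ge x_{N-i}$ for $1\le i<N$. Let $\Pi^{\rm s}(x)$ be the probability that the modified $\eta$-walk satisfies $S_i\ge x'_{i+1}$ for $1\le i<N$. Here $x'_k$ is the position of the $k$th particle after an independent motion stage.

\begin{lemma}\label{id}
For $x\neq\emptyset$ and $0\le b<L$ we have $F(x)\ge w(b,n(b))$. In particular $F\ge\max(\kappa^{L-1},\mu^N)$. For $L\ge2$ we have $\cP F=\Lambda F-B$, where
\begin{align}
B(x)={}&\frac{(1-\alpha)pq(1-\eta)\mu}{\kappa T(\eta)}\,w(L,0)\,\Pi^{\rm t}(x)\nonumber\\
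&+\mathbf 1_{x_1=1}\frac{\beta-p(1-\zeta)}{(1-\zeta)T(\eta)}
\Bigl[(1-\alpha)w(0,N)\Pi^{\rm s}(x)+\alpha w(0,N+1)\Pi^{\rm s}(x^+)\Bigr].\label{B}
\end{align}
If $\beta\ge p(1-\zeta)$, then $\cP F\le\Lambda F$ on all nonempty states, with strict inequality at $x=1$.
\end{lemma}

\begin{proof}
On functions on $\mathbb Z$ define
\[
\sT f(b)=qf(b)+pf(b-1),\qquad \sS f(b)=\frac1{Q(\zeta)}\sum_{b'<b}f(b'),\qquad \sQ=\sS\sT=\sT\sS .
\]
Let $\chi_j$ be multiplication by $\mathbf 1_{b\ge j}$, and write $\hat f=\sum_b\eta^bf(b)$. The function $v(b)=\zeta^{-b}$ satisfies $\sT v=T(\zeta)v$ and $\sQ v=v$. Also $\widehat{\sT f}=T(\eta)\hat f$ and $\widehat{\sQ f}=\mu\hat f$. Put
\[
f_0=v,\qquad f_k=\chi_{x_k}\sQ f_{k-1},\qquad e_k=v-f_k .
\]
Then $e_k=\sQ e_{k-1}+(1-\chi_{x_k})\sQ f_{k-1}$. For $k=1$ the last term is $v\mathbf 1_{b<x_1}$. For $k\ge2$ it is $\zeta^{-b}\Pi_b$ on $x_{k-1}<b<x_k$ and zero elsewhere. Therefore $F(x)=\mu\hat e_N$. Moreover $\hat e_N\ge\mu^{N-k}\hat e_k$, $e_k\ge0$, and $e_k=v$ below $x_k$. This gives the lower bounds on $F$.

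Now apply a motion stage to a state with $L\ge2$. Keep the particle labels, and put $x_1'=-\infty$ if the first particle leaves. The recursion with $x'$ in place of $x$ defines functions $f'_k$, and $F(x')=\mu\,\widehat{v-f'_N}$ in all cases. The $x_k'$ are independent, so $\bar f_k=\bbE f'_k$ obeys $\bar f_k=\bbE[\chi_{x'_k}]\sQ\bar f_{k-1}$.

For a particle at $j$ that is free to hop, the averaged projection is multiplication by $\mathbf 1_{b\ge j}+p\mathbf 1_{b=j-1}$. Call it $\tilde\chi_j$. Evaluation at $b=j-1$ and $b=j$ shows that, for any $u$,
\begin{equation}\label{comm}
\sT\tilde\chi_ju=\chi_j\sT u+pq\,u(j-1)\,(\delta_{j-1}-\delta_j).
\end{equation}
Set $u_1=v$ and $u_k=T(\zeta)\sS f_{k-1}$ for $k\ge2$, so that $\chi_{x_k}\sT u_k=T(\zeta)f_k$.

Suppose first that $\beta=p(1-\zeta)$, that is, $1-\beta=T(\zeta)$. We claim that $\bar f_N=\tilde\chi_Lu_N$. This follows from the two implications
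\begin{equation}\label{ind}
\bar f_k=\tilde\chi_{x_k}u_k\ \Longrightarrow\ \sQ\bar f_k=u_{k+1}\text{ on }\{b>x_k\}\ \Longrightarrow\ \bar f_{k+1}=\tilde\chi_{x_{k+1}}u_{k+1}.
\end{equation}
The first holds by \eqref{comm}, because $\sS(\delta_{x_k-1}-\delta_{x_k})$ is supported at $x_k$. For the second, note that $x'_{k+1}>x_k$. If particle $k+1$ is blocked, then $\chi_{x_{k+1}}$ and $\tilde\chi_{x_{k+1}}$ agree on $u_{k+1}$, because $u_{k+1}(x_k)=0$.

If $x_1\ge2$, the first statement in \eqref{ind} holds for $k=1$. If $x_1=1$, then $N\ge2$ and the middle statement holds for $k=1$. Indeed $\bar f_1=v-(1-\beta)e_1$ and $u_2=v-T(\zeta)\sS e_1$, while
\begin{equation}\label{e1}
\sQ e_1(b)=\sS e_1(b)=\frac1{(1-\zeta)Q(\zeta)}\qquad(b\ge2).
\end{equation}
This proves the claim. One more use of \eqref{comm}, with $u_N(L-1)=\zeta^{1-L}\Pi^{\rm t}(x)$, gives
\begin{equation}\label{mot}
T(\eta)\,\bbE F(x')=T(\zeta)F(x)-pq(1-\eta)\mu\,\kappa^{L-1}\Pi^{\rm t}(x).
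\end{equation}

For general $\beta$, the expectation $\bbE F(x')$ is affine in $\beta$, and constant unless $x_1=1$. In that case its slope is minus the mean excess of $F(x')$ when the first particle stays over $F(x')$ when it leaves. By \eqref{e1} this excess is
\[
\mu\,\bbE\sum_b\eta^b\bigl(\chi_{x'_N}\sQ\cdots\chi_{x'_2}\sQ e_1\bigr)(b)
=\frac{\mu^{N-1}}{(1-\zeta)Q(\zeta)}\,\frac{\eta}{1-\eta}\,\Pi^{\rm s}(x)
=\frac{\mu^N\Pi^{\rm s}(x)}{(1-\zeta)T(\eta)} .
\]
Average over $x$ and $x^+$ with weights $1-\alpha$ and $\alpha$. Using \eqref{arr} and $\Pi^{\rm t}(x^+)=0$, we obtain \eqref{B}.

If $\beta\ge p(1-\zeta)$, then $B\ge0$. For $x=1$ the step with an arrival is covered by the above, since $x^+$ has length 2. The step without an arrival multiplies $F$ on average by $1-\beta\le T(\zeta)<T(\zeta)/T(\eta)$.
\end{proof}

\subsection{The saddle point}\label{saddle}

Let $\zeta_0=1-\beta_*/p$ and $W(y)=T(y)/(1-y)$. From $1/T=1+p/W$ and $Q/T=W-q$ we get, at $\zeta=\zeta_0$,
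\begin{equation}\label{rw}
\Lambda=1+D_+(\omega-1)+D_-(\omega^{-1}-1),\qquad \omega=W(\eta)/W(\zeta_0).
\end{equation}
The inequality $D_+<D_-$ is equivalent to
\begin{equation}\label{DD}
\frac\alpha{1-\alpha}<\frac{\beta_*(p-\beta_*)}{p(1-\beta_*)}.
\end{equation}
For $\beta_*\le\beta_c$ this is \eqref{conv}. For $\beta_c<\beta_*\le\beta_d$, Eqn.~\eqref{bd} shows that the ratio of the left side of \eqref{DD} to the right side is at most $[(1-\beta_*)(p-\beta_*)/(q\beta_*)]^2<1$.

Thus \eqref{rw} has a nondegenerate minimum, equal to $\lambda$, at the point $\eta_0\in(\zeta_0,1)$ where $\omega=\sqrt{D_-/D_+}$. Explicitly,
\[
W(\eta_0)^2=\frac{(1-\alpha)p(1-\beta_*)(p-\beta_*)}{\alpha\beta_*}.
\]
The sign of $T(\eta_0)T(\zeta_0)-q$ is that of $(p-\beta_*)W(\eta_0)-pq$. By \eqref{bd},
\begin{equation}\label{TT}
T(\eta_0)T(\zeta_0)\ge q,\quad\text{with equality exactly when }\beta\ge\beta_d .
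\end{equation}

Write $\eta=\eta_0e^{s_1}$ and $\zeta=\zeta_0e^{-s_2}$, and introduce
\[
m(y)=\frac{yQ'(y)}{Q(y)}=\frac1{1-y}+\frac{py}{T(y)},\qquad J(y)=\frac{py}{T(y)m(y)},\qquad a=\frac{\alpha\mu}{1-\alpha+\alpha\mu}.
\]
Let $m_1=m(\eta_0)$ and $m_2=m(\zeta_0)$. Since $m$ is increasing, $m_1>m_2$. Direct calculation gives
\begin{gather}
\partial_{s_1}\log\Lambda=m(\eta)\bigl(a-J(\eta)\bigr),\qquad
\partial_{s_2}\log\Lambda=m(\zeta)\bigl(a-J(\zeta)\bigr),\label{grad}\\
\frac J{1-J}=\frac{1+q-T-q/T}{p},\qquad yJ'=J(1-J)(2-m).\label{J}
\end{gather}
At $s=0$ we have $a=J(\eta_0)$, because $\eta_0$ is a minimum.

\paragraph{The case $\beta<\beta_d$.}
By \eqref{TT} and \eqref{J}, $J(\eta_0)<J(\zeta_0)$. So $\partial_{s_2}\Lambda<0=\partial_{s_1}\Lambda$ at $s=0$. Move a short distance in a direction with $s_2>0$ and $-s_2<s_1<-s_2m_2/m_1$. This gives a second pair $(\tilde\zeta,\tilde\eta)$ whose quantities \eqref{par}, compared with those at $s=0$, satisfy
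\begin{equation}\label{tilde}
\tilde\kappa>\kappa,\qquad 1<\tilde\mu<\mu,\qquad \tilde\Lambda<\lambda .
\end{equation}
Apart from this auxiliary pair, we keep $\zeta=\zeta_0$ fixed, so that the second line of \eqref{B} vanishes. Only $s=s_1$ varies. We set $d=1$ and $\nu=1$.

\paragraph{The case $\beta>\beta_d$.}
Now $J(\eta_0)=J(\zeta_0)$, and $s=0$ is a critical point in both variables. From $T(\zeta_0)=1-\beta_d$ and $T(\eta_0)=q/(1-\beta_d)$ we find $m_2=1/\rho_d$ and $m_1=1/(1-\rho_d)$. Hence $\frac12<\rho_d<1$. In the variables $(m_1s_1,m_2s_2)$, Eqs.~\eqref{grad} and \eqref{J} give, at $s=0$,
\[
\operatorname{Hess}\log\Lambda=a(1-a)\begin{pmatrix}2\rho_d&1\\1&2\rho_d\end{pmatrix},\qquad
\nabla\log w(b,n)=n\,(1,1)+b\,(1-\rho_d,\rho_d).
\]
The Hessian is positive definite. Use its inverse as a scalar product. Up to a common factor, the vectors $(1,1)$ and $(1-\rho_d,\rho_d)$ then have squared norms $2$ and $2\rho_d^2$, and scalar product $1$. The angle between them is therefore $\theta$. We set $d=2$ and $\nu=\pi/\theta$.

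\medskip
In both cases $\gamma=\nu+d/2$. After a real linear change of $s\in\mathbb C^d$ we have
\begin{equation}\label{norm}
\Lambda=\lambda\bigl(1+\tfrac12\,s\cdot s+O(|s|^3)\bigr),\qquad
w(b,n)=w(b,n)\big|_{s=0}\;e^{s\cdot Y(b,n)+O(n|s|^2)} .
\end{equation}
Here $Y$ is linear, and $|Y(b,n)|$ is comparable to $b+n$ for $b,n\ge0$. The image $\cC$ of this quadrant is a half-line if $d=1$. If $d=2$ it is a wedge of angle $\theta$, whose sides are the images of $n=0$ and $b=0$. The identity $\cP F=\Lambda F-B$ is rational in $\zeta,\eta$, so it holds for complex $s$ in a fixed neighborhood of $0$.

\section{Asymptotic behaviors for $p<1$}\label{asym}

Until the last paragraph of this section, $\beta\ne\beta_d$. The positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on the state or the time. Functions of $s$ are evaluated at $s=0$, except inside the bracket $[\cdot,\cdot]_L$ defined below or when an argument is shown. By Lemma~\ref{id},
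\begin{equation}\label{super}
\cP F\le\lambda F\quad\text{on nonempty states, with strict inequality at }x=1 .
\end{equation}

\subsection{From the heat equation to the queue}

For $y\in\mathbb R^d$ let $r=|y|$. If $d=1$, let $h=r$ and $\cC'=\cC\setminus\{0\}$. If $d=2$, write $\cC=\{0\le\phi\le\theta\}$ in polar coordinates, let $h=r^\nu\sin\nu\phi$, and let $\cC'$ be the open half-plane $|\phi-\theta/2|<\pi/2$. Put
\[
\cH=\partial_t-\tfrac12\nabla^2,\qquad \Omega_t(r)=r^\nu(t+r^2)^{-\gamma}.
\]
The following comparison functions are constructed in App.~\ref{heat}.

\begin{lemma}\label{psi}
There are smooth functions $\psi^\pm_t(y)$, $t\ge0$, $y\in\cC'$, such that for $r\ge1$:
\begin{itemize}
\item[(a)] $|\partial_t^i\partial_y^j\psi_t^\pm|\le C_{ij}\,r^{-2i-|j|}\,\Omega_t(r)$ for all $i$ and all multi-indices $j$;
\item[(b)] on $\cC$, $\psi_t^+\ge c\,r^{-1/4}\Omega_t(r)$ and $\pm\cH\psi_t^\pm\ge c\,r^{-9/4}\Omega_t(r)$;
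\item[(c)] $\psi^-_t(y)=-\psi^+_t(y)$ if $t=0$ or $h(y)=0$;
\item[(d)] $\lim_{t\to\infty}t^\gamma\psi_t^-=h+O(r^{\nu-1/4})$.
\end{itemize}
\end{lemma}

We turn them into functions of the queue by superposing the functions $F$ over imaginary $s$. Let $\epsilon_0=\log\kappa/(2\log\mu)<\frac12$. Fix a real $\varphi\in C_c^\infty(\cC')$ that equals 1 near the set of $Y(b,n)$ with real $b,n\ge0$ and $\epsilon_0/2\le b+n\le3$. For a real smooth function $\psi$ on $\cC'$ write
\[
\psi^L(y)=\varphi(y/L)\psi(y)=\int_{\mathbb R^d}e^{i\xi\cdot y}\,\Psi^L(\xi)\,d\xi .
\]
For large $L$ and $G(s)$ holomorphic near $0$, define
\[
[G,\psi]_L=\int_{|\xi|\le L^{-1/2}}G(i\xi)\,\Psi^L(\xi)\,d\xi .
\]
This is bilinear, and it is real when $G$ is real for real $s$.

A \emph{term} is a product $G(s)=k(s)\,w(b,n)\,\Pi(s)$ of the kind occurring in \eqref{F} and \eqref{B}. That is, $k$ belongs to a fixed finite list of functions holomorphic at $0$, we have $b+n\le2L$, and $\Pi$ is the probability of an event determined by at most $2L$ steps of one of the walks and by further randomness independent of $s$. We call the term \emph{large} if $b+n\ge\epsilon_0L$.

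\begin{lemma}\label{smooth}
Suppose that $|\partial^j\psi^{L'}|\le C_j\Omega L^{-|j|}$ for some number $\Omega$, all $j$ and $|L'-L|\le1$. Let $G$ be a term with $k(s)=k_l(s)+O(|s|^{l+1})$, where $k_l$ is a homogeneous polynomial of degree $l$. Write $w=w(b,n)$ and $Y=Y(b,n)$. Then $[G,\psi]_{L'}=O(w\Omega)$. If the term is large, then
\begin{align}
[G,\psi]_L&=w\,\Pi\,\bigl\{k_l(\partial)\psi(Y)+O(\Omega L^{-l-1/3})\bigr\}+O(w\Omega L^{-10}),\label{s1}\\
[G,\psi]_{L'}&=[G,\psi]_L+O(w\Omega L^{-10}).\label{s2}
\end{align}
\end{lemma}

\begin{proof}
The step laws form exponential families in $\log\zeta$ or $\log\eta$. So $\Pi(s)$ is the expectation at $s=0$ of the indicator of the event times a product of at most $2L$ independent factors $e^{\varsigma Z}/\bbE e^{\varsigma Z}$. Here $Z$ is a step and $\varsigma$ is linear in $s$. The 100th absolute moment of each factor is $e^{O(|s|^2)}$. By H\"older's inequality, $|\Pi(s)|\le C\,\Pi^{0.99}$ for $|s|\le4L^{-1/2}$.

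By \eqref{norm} we can write $G(s)=w\,e^{s\cdot Y}k(s)f(s)$ with $f$ holomorphic and $f(0)=\Pi$. Distinguishing $\Pi\ge L^{-12}$ from $\Pi<L^{-12}$, we get
\[
\|f\|:=\sup_{|s|\le4L^{-1/2}}|f(s)|\le C\min\bigl(1,\ L^{1/6}\Pi+L^{-10}\bigr).
\]
Integration by parts gives $|\Psi^{L'}(\xi)|\le C_M\Omega L^d(1+L|\xi|)^{-M}$ for every $M$. Thus $\int|\xi|^j|\Psi^{L'}|\,d\xi=O(\Omega L^{-j})$, and the region $|\xi|>\frac12L^{-1/2}$ contributes less than $\Omega$ times any power of $1/L$. This proves the first assertion.

For $|\xi|\le2L^{-1/2}$, Cauchy's estimate gives
\[
k(i\xi)f(i\xi)=\Pi\,k_l(i\xi)+O\bigl(\|f\|L^{1/2}|\xi|^{l+1}\bigr).
\]
For a large term, $\psi^{L'}=\psi$ near $Y$. Fourier inversion now yields \eqref{s1}.

For \eqref{s2}, expand $kf$ up to degree 19. The remainder is $O(L^{10}|\xi|^{20})$ and contributes $O(w\Omega L^{-10})$. Up to the same error, the polynomial part contributes a combination of derivatives of $\psi$ at $Y$ that does not depend on $L'$.
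\end{proof}

The main error in \eqref{s1} is proportional to $\Pi$. For this reason we need only the signs of the boundary terms, and no lower bound on them.

\begin{proposition}\label{Phi}
There are an integer $L_0$ and functions $\Phi^\pm_t$, $t=0,1,\dots$, on the states with $L\ge L_0$ such that:
\begin{itemize}
\item[(i)] $\pm(\Phi^\pm_{t+1}-\lambda^{-1}\cP\Phi_t^\pm)\ge0$ when $L>L_0$;
\item[(ii)] $\Phi^+_t\ge0$, $\Phi_0^+\ge L$, $\Phi_0^-\le0$, and $|\Phi_t^\pm(x)|\le C_x(1+t)^{-\gamma}$;
\item[(iii)] $\liminf_{t\to\infty}t^\gamma\Phi_t^-(x)/F(x)$ tends to $\infty$ along a sequence of states with $L\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\psi$ be $\psi^+$ or $\psi^-$. For a state $x$ of large length $L$ put $\Phi_t(x)=[F(x),\psi_t]_L$ and $\Omega=\Omega_t(L)$. By Lemma~\ref{psi}(a), Lemma~\ref{smooth} applies to $\psi_t$. It also applies to $\psi_{t+1}-\psi_t=\partial_t\psi_t+O(\Omega L^{-4})$, with $\Omega L^{-2}$ in place of $\Omega$.

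The sums $F(x)$ and $B(x)$ have $O(L)$ terms, each with $w\le CF(x)$ by Lemma~\ref{id}. A term that is not large has $w\le\mu^{\epsilon_0L}\le\kappa^{1-L/2}F(x)$, so such terms are negligible. The same holds for the states reached from $x$ in one step. Hence \eqref{s2} and \eqref{super} give
\[
\cP\Phi_t(x)=[\cP F(x),\psi_t]_L+O(\Omega L^{-9}F).
\]
Inserting $\cP F=\Lambda F-B$, we find
\[
\Phi_{t+1}-\lambda^{-1}\cP\Phi_t=[F,\psi_{t+1}-\psi_t]_L-[(\Lambda/\lambda-1)F,\psi_t]_L+\lambda^{-1}[B,\psi_t]_L+O(\Omega L^{-9}F).
\]
Apply \eqref{s1}, with $l=2$ in the middle bracket by \eqref{norm} and $l=0$ otherwise. Let $\sum_F$ and $\sum_B$ run over the large terms $G$ of $F(x)$ and $B(x)$. Then
\begin{align}
\Phi_t&=\sum\nolimits_FG(0)\,\psi_t(Y)+O(\Omega L^{-1/3}F),\label{val}\\
\Phi_{t+1}-\lambda^{-1}\cP\Phi_t&=\sum\nolimits_FG(0)\,\cH\psi_t(Y)+O(\Omega L^{-7/3}F)\nonumber\\
&\quad+\lambda^{-1}\sum\nolimits_BG(0)\bigl\{\psi_t(Y)+O(\Omega L^{-1/3})\bigr\}.\label{drift}
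\end{align}
In these sums $G(0)\ge0$, $|Y|$ is comparable to $L$, and $\sum_FG(0)\ge F/2$.

Take $\psi=\psi^+$ and $\Phi^+=\Phi$. Since $\frac14<\frac13$, the lower bounds of Lemma~\ref{psi}(b) dominate all errors for large $L$, uniformly in $t$. This gives (i) for $\Phi^+$. It also gives $\Phi^+_t\ge c\,\Omega L^{-1/4}F$, and so $\Phi_0^+\ge L$ because $F\ge\kappa^{L-1}$.

Take $\psi=\psi^-$. The first line on the right of \eqref{drift} is at most $-c\,\Omega L^{-9/4}F$, and $\Phi_0\le0$ by Lemma~\ref{psi}(c). If $d=2$, the points $Y$ in $\sum_B$ lie on the sides of the wedge, where $\psi^-=-\psi^+$. The second line is then nonpositive, and we put $\Phi^-=\Phi$.

If $d=1$, the sum $\sum_B$ has only the tail term, which is $O(\Omega\kappa^L)$. Let $\tilde F$ be the function \eqref{F} for the pair in \eqref{tilde}, and put
\[
\Phi_t^-=\Phi_t-(t+t_0)^{-\gamma}\tilde F .
\]
Lemma~\ref{id} gives $\cP\tilde F\le\tilde\Lambda\tilde F+C\tilde\mu^N$ and $\tilde F\ge\tilde\kappa^{L-1}$. Choose $t_0\ge1$ with $(1+1/t_0)^{-\gamma}>\tilde\Lambda/\lambda$. Then
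\[
\Phi^-_{t+1}-\lambda^{-1}\cP\Phi^-_t\le-c\,\Omega L^{-9/4}F+C\,\Omega\kappa^L+(t+t_0)^{-\gamma}\bigl(-c\,\tilde\kappa^L+C\tilde\mu^N\bigr).
\]
The product $\Omega\,(t+t_0)^\gamma$ lies between two fixed powers of $L$. The ratio $\kappa^L/\tilde\kappa^L$ is exponentially small in $L$. So is $\tilde\mu^N/F$: writing $\tilde\mu=\mu^{1-\epsilon}$, we have $\tilde\mu^N\le F^{1-\epsilon}\le\kappa^{-\epsilon(L-1)}F$. This proves (i) for $\Phi^-$. The last bound in (ii) follows from \eqref{val}.

For (iii) with $d=1$, take the packed queue $x=(1,\dots,L)$. Then $F$ has one term, located at $Y(0,L)$, and $\tilde F/F\to0$. For $d=2$ take $x=(M+1,\dots,2M)$. The term located at the interior point $Y(M,M)$ then carries the fraction $1-1/\kappa$ of $F$, and $h\ge0$ at the other terms. In both cases \eqref{val} and Lemma~\ref{psi}(d) give $\liminf_tt^\gamma\Phi_t^-\ge cL^\nu F$ for large $L$.
\end{proof}

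\subsection{The busy period}

We prove that, for large $t$,
\begin{equation}\label{busy}
\bbE_1[L_t;\tau>t]\le C\lambda^tt^{-\gamma},\qquad \bbP_1(\tau=t)\ge c\,\lambda^tt^{-\gamma}.
\end{equation}
Let $\tau_0=\min\{t\ge1:L_t\le L_0\}$. Start from a state with $L>L_0$, and stop $\lambda^{-j}\Phi^\pm_{t-j}(X_j)$ at $j=\min(t,\tau_0)$. By Proposition~\ref{Phi}(i), this is a supermartingale for the upper sign and a submartingale for the lower sign.

\paragraph{Upper bound.}
The supermartingale and (ii) give
\begin{equation}\label{out}
\lambda^{-t}\,\bbE_x[L_t;\tau_0\ge t]\le C_x(1+t)^{-\gamma}\qquad(L>L_0).
\end{equation}
For $x,y$ in the finite set $K=\{1\le L\le L_0\}$ put
\[
M_t(x,y)=\lambda^{-t}\,\bbP_x(\tau_0=t,\ X_t=y),\qquad R_t(x)=\lambda^{-t}\,\bbE_x[L_t;\tau_0>t].
\]
Conditioning on the first step and using \eqref{out}, we see that both are $O((1+t)^{-\gamma})$. They are summable since $\gamma>1$.

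The matrix $M=\sum_tM_t$ is irreducible. By \eqref{super} and optional stopping, $MF\le F$ on $K$, strictly at $x=1$. By the Perron--Frobenius theorem, $\|M^n\|\le C\varrho^n$ for some $\varrho<1$. Decomposing at the visits to $K$ gives
\[
\lambda^{-t}\,\bbE_x[L_t;\tau>t]=\sum_{n\ge0}\ \sum_{t_1+\dots+t_{n+1}=t}\bigl(M_{t_1}\cdots M_{t_n}R_{t_{n+1}}\bigr)(x).
\]
In each summand some $t_i$ is at least $t/(n+1)$. Bound that factor and sum over the others. The $n$th term is then at most $C(n+1)^{\gamma+1}\varrho^nt^{-\gamma}$. This proves the first half of \eqref{busy}.

\paragraph{Lower bound.}
Choose $C_1$ such that $\Phi_t^-\le C_1(1+t)^{-\gamma}$ on all states of length $L_0$. By (iii), fix a state $x$ with $L>L_0$ such that $\Phi^-_t(x)\ge2^{\gamma+1}C_1F(x)t^{-\gamma}$ for large $t$. Put $a_j=\lambda^{-j}\bbP_x(\tau_0=j)$. The submartingale and $\Phi_0^-\le0$ give
\[
\sum_{j\le t}a_j(1+t-j)^{-\gamma}\ge2^{\gamma+1}F(x)\,t^{-\gamma}.
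\]
By \eqref{super} and $F\ge1$ we have $\sum_ja_j\le F(x)$. So the terms with $j\le t/2$ supply at most half of the right side. By \eqref{out}, $a_j=O(j^{-\gamma})$. So for a large enough constant $j_0$, the terms with $t/2<j<t-j_0$ supply at most a quarter. Hence, for every large $t$, some $j\in[t-j_0,t]$ has $a_j\ge ct^{-\gamma}$.

Let the process run from $1$ to $x$ along a fixed path avoiding $\emptyset$, enter $K$ after $j$ further steps, go to $1$ along a fixed path avoiding $\emptyset$, wait there, and finally empty. With a bounded waiting time, the total duration can be made exactly $t+j_1$, for a constant $j_1$. The added pieces have probability bounded below. This proves the second half of \eqref{busy}.

\subsection{Approach to the stationary state}

We couple the queue $X_t$ started from $\emptyset$ with a stationary queue $X'_t$. Label the new particles $n=1,2,\dots$, and let particle $n$ appear at time $A_n\ge1$ at site $\ell_n$. Particles present initially have labels $n\le0$, $A_n=0$, and $\ell_n$ equal to their initial site. Let $V(n,j)\ge1$ be independent geometric variables, with success probability $\beta$ for $j=1$ and $p$ for $j\ge2$.

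The first time $U(n,j)$ at which particle $n$ has left site $j$ is given by
\begin{equation}\label{U}
\begin{aligned}
U(n,j)&=\max\{U(n,j+1),\,U(n-1,j-1)\}+V(n,j)&&(1\le j\le\ell_n),\\
\ell_n&=1+\#\{j\ge1:U(n-1,j)\ge A_n\}&&(n\ge1).
\end{aligned}
\end{equation}
Here $U(n,j)=A_n$ for $j>\ell_n$, and $U=0$ for $j=0$ and for particles that do not exist. We use the same $A_n$ and $V(n,j)$, $n\ge1$, in both queues.

Induction on $n$, and downward on $j$, shows that $U'\ge U$. Hence $N'_t\ge N_t$ and $L'_t\ge L_t$, and the queues agree once $X'$ has been empty. Each of the first four quantities $\Delta_t$ in Theorem~\ref{main} therefore satisfies
\begin{equation}\label{sand}
\bbP(X_t=\emptyset\ne X_t')\le\Delta_t\le\bbE[L'_t;\ X'_j\ne\emptyset\text{ for }0\le j\le t].
\end{equation}
Extend $X'$ to negative times and decompose at its last visit to $\emptyset$. The right side of \eqref{sand} becomes
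\begin{equation}\label{up}
\alpha P(\emptyset)\sum_{j\ge t}\bbE_1[L_j;\tau>j].
\end{equation}

For the left side, suppose that $X'_0\ne\emptyset$ and $A_1=1$. We claim that $U'(n,j)>U(n,j)$ for $1\le j\le\ell_n$ and every particle $n$ of the first busy period of $X$. For $n=1$ this holds because $\ell'_1\ge2>\ell_1$. A later particle of that busy period has $\ell_n\ge2$ and $U(n-1,\ell_n-1)\ge A_n$. Thus, by the induction hypothesis,
\[
U(n,\ell_n)=U(n-1,\ell_n-1)+V(n,\ell_n)<U'(n,\ell_n),
\]
and \eqref{U} carries the strict inequality to smaller $j$. So $X'$ is nonempty when that busy period ends, and
\begin{equation}\label{low}
\bbP(X_t=\emptyset\ne X'_t)\ge\alpha\,(1-P(\emptyset))\,\bbP_1(\tau=t-1).
\end{equation}
Equations \eqref{busy} and \eqref{sand}--\eqref{low} prove \eqref{law}.

Finally let $\beta=\beta_d$. The solution of \eqref{U} is monotone in the $V(n,1)$, so $\bbP_1(\tau>t)$ is nonincreasing in $\beta$. Since $\lambda$ is continuous in $\beta$, comparison with nearby values gives $\bbP_1(\tau>t)^{1/t}\to\lambda$. Next,
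\[
\bbP_1(\tau=t+1)=(1-\alpha)\beta\,\bbP_1(X_t=1,\ \tau>t),
\]
and the last probability is positive and supermultiplicative in $t$. Hence $\bbP_1(\tau=t)^{1/t}$ has a limit, and summation over $t$ identifies it as $\lambda$. The bounds \eqref{sand}--\eqref{low} hold for every $\beta$, and $L_j\le j+1$ under $\bbP_1$. Thus $\Delta_t^{1/t}\to\lambda$. This completes the proof of Theorem~\ref{main}. Corollary~\ref{cor} is proved in App.~\ref{arith}.

\section{Conclusion}\label{concl}

We have obtained the exact relaxation rate of the parallel-update EQP with stochastic hopping in its convergent phase, and the exact power-law exponent off the line $\beta=\beta_d$. Neither has a singularity at the boundary $\beta=\beta_c$ between the high-density and maximal-current subphases. The change occurs at the larger value $\beta_d$, beyond which a faster server no longer improves the rate and the exponent depends continuously on $\alpha$ and $p$.

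We have not determined the exponent on the line $\beta=\beta_d$, where the server term in \eqref{B} vanishes at the saddle point. Nor have we shown that $\Delta_t\lambda^{-t}t^\gamma$ converges. Corollary~\ref{cor} excludes generating functions of the type found for $p=1$, but it leaves room for exact formulas of other kinds, such as series of determinants. The backward-sequential update, whose critical behavior is different \cite{AS4}, is not covered by our results.

\appendix

\section{Derivation of Lemma~\ref{psi}}\label{heat}

If $g$ is homogeneous of degree $\nu'$ and $R$ is radial, then
\begin{equation}\label{rad}
\nabla^2(gR)=R\,\nabla^2g+g\Bigl(R''+\frac{2\nu'+d-1}{r}R'\Bigr).
\end{equation}
Since $h$ is harmonic and $2\nu+d=2\gamma$, the function $u_t=h\,t^{-\gamma}e^{-r^2/2t}$, with $u_0=0$, solves $\cH u=0$ on $\cC'$. Put $\sigma=t+r^2/(4\gamma)$. Equation \eqref{rad} also gives, on $\cC$,
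\begin{equation}\label{h1}
\cH\bigl(h\sigma^{-\gamma-1/8}\bigr)\le-\tfrac12\bigl(\gamma+\tfrac18\bigr)h\sigma^{-\gamma-9/8}\le-\tfrac12h\sigma^{-\gamma-9/8}.
\end{equation}

Let $\nu'=\nu-\frac14$, and write $h=r^\nu h_0$ and $g=r^{\nu'}g_0$, where
\[
g_0=1\quad(d=1),\qquad g_0=\cos\bigl(\nu'(\phi-\theta/2)\bigr)-\cos(\nu'\theta/2)+\epsilon\quad(d=2).
\]
Then $-r^{2-\nu'}\nabla^2g$ equals $3/16$ or $\nu'^2(\cos(\nu'\theta/2)-\epsilon)$, respectively, and $\nu'\theta<\pi$. So for small $\epsilon>0$ we have on $\cC$
\[
-\tfrac12\nabla^2g\ge3c_0r^{\nu'-2},\qquad \epsilon\le g_0\le Ch_0+\epsilon,\qquad 0\le h_0\le1,
\]
with $c_0>0$ and $C$ independent of $\epsilon$. Define
\[
v_t=g\sigma^{-\gamma}-K_1h\sigma^{-\gamma-1/8}.
\]
With $\varrho=r^2/\sigma\le4\gamma$, Eqs.~\eqref{rad} and \eqref{h1} give
\[
\cH v\ge r^{\nu'-2}\sigma^{-\gamma}\Bigl[3c_0-C_2(h_0+\epsilon)\varrho+\tfrac12K_1h_0\varrho^{9/8}\Bigr],
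\]
where $C_2$ is independent of $\epsilon$ and $K_1$. Choose $\epsilon$ with $4\gamma C_2\epsilon\le c_0$. Then choose $K_1$ with $C_2\varrho\le c_0+\frac12K_1\varrho^{9/8}$ for all $\varrho\ge0$. The square bracket is now at least $c_0$.

To restore positivity, let
\[
\bar u_t=\int_1^\infty u_{t+s}\,s^{-9/8}\,ds ,
\]
which solves $\cH\bar u=0$. Restricting the integral to $t+r^2\le s\le2(t+r^2)$ shows that $\bar u_t\ge c\,h\sigma^{-\gamma-1/8}$ on $\cC$ for $r\ge1$. Put
\[
\psi^+=v+K_2\bar u,\qquad \psi^-=(8K_2+1)u-\psi^+ ,
\]
with $K_2$ so large that $\psi^+\ge g\sigma^{-\gamma}$ there. Since $\cH\psi^\pm=\pm\cH v$, property (b) holds. Property (c) holds because $u=0$ when $t=0$ or $h=0$. As $t\to\infty$ we have $t^\gamma u_t\to h$, $t^\gamma\bar u_t\to8h$ and $t^\gamma v_t\to g$. So $t^\gamma\psi_t^-\to h-g$, which is (d).

Under $(t,y)\mapsto(k^2t,ky)$ the functions $u$ and $v$ are homogeneous of degrees $\nu-2\gamma$ and $\nu-2\gamma-\frac14$. On $r=1$ all their derivatives are $O((1+t)^{-\gamma})$. This gives (a) for $u$ and $v$. It follows for $\bar u$ because $\Omega_{t+s}\le\Omega_t$.

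\section{Derivation of Corollary~\ref{cor}}\label{arith}

\paragraph{Irrationality of $\gamma$.}
Let $\alpha$ and $p$ be rational, and suppose that $\theta/\pi$ is rational. Then
\[
m=2\cos\theta=\frac{p-\beta_d^2}{\beta_d(1-\beta_d)}
\]
is an algebraic integer with all its conjugates in $[-2,2]$. Since $1<m<2$, it is not rational, so it has a conjugate $m'\ne m$. An embedding of $\mathbb Q(\beta_d)$ that sends $m$ to $m'$ sends $\beta_d$ to a number $y\ne\beta_d$ with
\[
(m'-1)y^2-m'y+p=0,\qquad \frac{(1-y)(p-y)^3}{y}=\frac{pq^2\alpha}{1-\alpha}.
\]
The quadratic has discriminant $(m'-2p)^2+4pq>0$, so $y$ is real. The second equation has no solution in $(-\infty,1]$ other than $\beta_d$, so $y>1$. On $(1,\infty)$ its left side is increasing and equals $q^2(1+\sqrt q)^2$ at $1+\sqrt q$. Its right side is less than $q^2(1-\sqrt q)^2$. Thus $1<y<1+\sqrt q$, and
\[
m'-2=\frac{q-(y-1)^2}{y(y-1)}>0 ,
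\]
a contradiction.

\paragraph{Case (a).}
We use the theorem of Chudnovsky, Andr\'e and Katz; see \cite{An} and \cite[Sec.~2.2]{BRS}. Let $f=\sum a_tz^t\in\mathbb Q[[z]]$ be D-finite. Suppose that $|a_t|$ and the common denominator of $a_0,\dots,a_t$ grow at most exponentially. Then the differential equation of minimal order for $f$ has only regular singular points, with rational exponents.

Suppose that one of our three series, $f$, is D-finite. We have $0\le a_t\le t+1$, and $a_t$ is a polynomial in $\alpha,\beta,p$ with integer coefficients. So only finitely many primes $\ell$ occur in the denominators.

D-finiteness gives a recurrence $R_0(t)a_t=\sum_{i\ge1}R_i(t)a_{t-i}$ of finite order, with $R_i\in\mathbb Z[t]$ and $R_0(t)\ne0$ for $t\ge t_1$. The common denominator of $a_0,\dots,a_t$ divides a fixed multiple of $\prod_{j=t_1}^tR_0(j)$. Let $y\in\overline{\mathbb Q}_\ell$ be a root of $R_0$, and let $i\ge1$. The integers $j\in[t_1,t]$ for which $j-y$ has $\ell$-adic valuation at least $i$ are congruent modulo $\ell^i$. There are at most $t\ell^{-i}+1$ of them. There are none if $i>C\log t$, because $R_0(j)$ is a nonzero integer of polynomial size. Hence the product has $\ell$-adic valuation $O(t)$, and the theorem applies.

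By Theorem~\ref{main},
\[
f(z)=\frac{a_\infty}{1-z}\pm\sum_t\Delta_tz^t,
\]
which continues $f$ meromorphically to $|z|<1/\lambda$. For an integer $k>\gamma$, Eqn.~\eqref{law} shows that $|f^{(k)}(z)|$ lies between positive multiples of $(1-\lambda z)^{\gamma-k-1}$ as $z\uparrow1/\lambda$. At a regular singular point with rational exponents, however, $f^{(k)}$ is asymptotic to a constant times $(1-\lambda z)^e\log^j(1-\lambda z)$, with $e\in\mathbb Q$ and $j$ an integer. So $\gamma$ would be rational, which it is not.

\paragraph{Case (b).}
A differential equation of given order and degree exists exactly when an infinite homogeneous linear system in finitely many unknowns has a nonzero solution. This means that all its maximal minors vanish. For rational $p$ these minors belong to $\mathbb Q[\alpha,\beta]$. If they vanish at an algebraically independent pair, they vanish identically. This contradicts case (a), which applies to any rational $\alpha<(1-\sqrt q)/2$ and $\beta\in[p,1)$.

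\end{document}
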